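\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\begin{center}
\textbf{Suprema of Gaussian Random Processes and the Signs of Their Correlations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How much does the maximum of a centered Gaussian vector \(X\) depend on the signs of its correlations? Suppose first that the absolute values of the covariances of \(X\) are the covariances of a centered Gaussian vector \(W\). We show that the law of \(\max_i|X_i|\) is then at most twice the law of \(\max_iW_i\). This reverses Slepian's inequality for such pairs up to the optimal factor \(2\), and it also compares the variances of the maxima. For arbitrary covariances, we prove a Sudakov-Fernique inequality for all moments of order at least one, assuming only that \(\min_\pm\E[(X_i\pm X_j)^2]\le\E[(Y_i-Y_j)^2]\) and that the variances are ordered. Its leading constant is \(1\), and its additive error is of lower order and does not depend on the number of variables. Both results have analogs for complex and vector-valued processes with standard marginals.
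\end{abstract}

\section{Introduction}

The classical comparison theorems for Gaussian suprema say that raising correlations lowers the maximum. It is enough to state them for finite index sets, so let \(X\eqd N(0,\Sigma^X)\) and \(Y\eqd N(0,\Sigma^Y)\) be random vectors in \(\R^k\). Slepian's inequality will be needed in the following form (corollary 3.12 in Ledoux and Talagrand~\cite{lt}).

\begin{lemma}[Slepian~\cite{slepian}]\label{slep}
If \(\Sigma^X_{ii}=\Sigma^Y_{ii}\) and \(\Sigma^X_{ij}\le\Sigma^Y_{ij}\) for all \(i,j\), then for all \(t_1,\dots,t_k\in\R\),
\begin{equation}\tag{Sle}
\Prob(X_j\le t_j\text{ for all }j)\le\Prob(Y_j\le t_j\text{ for all }j).
\end{equation}
\end{lemma}

Unequal variances are covered by the Sudakov-Fernique inequality. Vitale's version of it (inequality (13) in~\cite{vitale}) reads as follows.
\vspace{0.2cm}

If \(\E[(X_i-X_j)^2]\le\E[(Y_i-Y_j)^2]\) and \(\E[X_i^2]\le\E[Y_i^2]\) for all \(i,j\), then for all nondecreasing convex \(F\) of polynomial growth,
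\begin{equation}\label{vit}\tag{Vit}
\E[F(\max_iX_i)]\le\E[F(\max_iY_i)].
\end{equation}
For maxima of absolute values, Diaconu~\cite{diaconu} proved the next result, which can also be obtained by applying (\ref{vit}) to \((X,-X)\) and \((Y,-Y)\).
\vspace{0.2cm}

If \(2|\Sigma^Y_{ij}-\Sigma^X_{ij}|\le\Sigma^Y_{ii}-\Sigma^X_{ii}+\Sigma^Y_{jj}-\Sigma^X_{jj}\) for all \(i,j\), then for all \(m\ge1\),
\begin{equation}\label{dia}\tag{Dia}
\E[(\max_i|X_i|)^m]\le\E[(\max_i|Y_i|)^m].
\end{equation}

The conclusion of (\ref{dia}) is unaffected when some \(X_i\) is replaced by \(-X_i\), but its hypothesis is not. The symmetry is restored by moving the absolute value inside, that is, by writing \(|\Sigma^Y_{ij}|-|\Sigma^X_{ij}|\) in place of \(|\Sigma^Y_{ij}-\Sigma^X_{ij}|\). This discards \(\binom k2\) signs, whereas the symmetry accounts for only \(k-1\) of them. It leads to the question studied here: \emph{how much do the signs of the correlations matter for a Gaussian maximum?}

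They do matter. \v{S}id\'ak~\cite{sidak} showed that Slepian's inequality has no full two-sided analog, and Remark~\ref{sharp} below gives two vectors in \(\R^3\) with the same absolute covariances and different values of \(\E[\max_i|X_i|]\). Royen's correlation inequality~\cite{royen} is a two-sided comparison valid for all signs, but it compares \(X\) with a vector obtained by making blocks of \(X\) independent. The recent comparisons of Gu\'edon and Souli~\cite{gs} and Mourtada~\cite{mourtada} assume that the usual increments are ordered, so they depend on the signs. Talagrand's majorizing measure theorem~\cite{tal} implies that the signs change \(\E[\max_i|X_i|]\) by at most an absolute factor, and we know of no sharper general statement.

Write \(|\Sigma|\) for the matrix with entries \(|\Sigma_{ij}|\), and \(x_+=\max(x,0)\). The first result applies when erasing the signs leaves a covariance matrix.

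\begin{theorem}\label{exact}
Suppose \(X\eqd N(0,\Sigma^X)\) has entries of positive variance and \(|\Sigma^X|\) is positive semidefinite. Let \(W\eqd N(0,|\Sigma^X|)\). Then for every Borel function \(F:\R\to[0,\infty)\),
\begin{equation}\label{dom}
\E[F(\max_i|X_i|)]\le2\,\E[F(\max_iW_i)].
\end{equation}
Moreover, for \(0<m\le p<\infty\),
\begin{equation}\label{lp}
\E\Big[\Big(\sum_i|X_i|^p\Big)^{m/p}\Big]\le2\,\E\Big[\Big(\sum_i(W_i)_+^p\Big)^{m/p}\Big].
\end{equation}
The factor \(2\) is optimal in both inequalities.
\end{theorem}

The function \(F\) need not be monotone or convex, so (\ref{dom}) is a pointwise inequality between densities. The functionals in (\ref{lp}) are the ones used in~\cite{diaconu} to approximate the maximum.

For \(k\ge4\), the matrix \(|\Sigma^X|\) can fail to be positive semidefinite. The second result holds regardless. Its hypothesis is
\begin{equation}\label{proj}
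\min\big(\E[(X_i-X_j)^2],\E[(X_i+X_j)^2]\big)\le\E[(Y_i-Y_j)^2],\qquad\E[X_i^2]\le\E[Y_i^2]\qquad(1\le i,j\le k).
\end{equation}
This is weaker than the hypotheses of (\ref{vit}) and (\ref{dia}), and it involves \(X\) only through \(|\Sigma^X|\). Let \(\|Z\|_m=(\E[|Z|^m])^{1/m}\), and put
\[
L_m=\|(\max_iY_i)_+\|_m,\qquad\text{so that}\qquad L_m\le\|\max_i|Y_i|\|_m.
\]

\begin{theorem}\label{general}
Suppose \(X,Y\in\R^k\) are centered Gaussian vectors satisfying (\ref{proj}), and let \(\sigma=\max_i\|Y_i\|_2>0\). Then for all \(m\ge1\),
\[
\|\max_i|X_i|\|_m\le L_m+7\sigma\sqrt{\log(2+L_m/\sigma)}.
\]
\end{theorem}

In particular, if \(|\Sigma^X|=|\Sigma^Y|\), then the ratio of \(\|\max_i|X_i|\|_m\) to \(\|\max_i|Y_i|\|_m\) tends to \(1\) as \(L_m/\sigma\to\infty\), uniformly in \(k\) and in the covariances. An error of order \(\sigma\) is unavoidable (Remark~\ref{sharp}). We do not know whether the logarithm can be removed in general.

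For complex processes the signs become phases, and for processes with values in \(\R^d\) they become orthogonal matrices. Denote by \(|\cdot|\) the Euclidean norm and by \(s_{\min}\) the least singular value.

\begin{theorem}\label{vector}
Suppose \(X_1,\dots,X_k\in\R^d\) are jointly Gaussian with \(X_i\eqd N(0,I_d)\), and let \(c_{ij}=s_{\min}(\E[X_iX_j^T])\).

\((a)\) Assume that each \(\E[X_iX_j^T]\) is \(c_{ij}\) times an orthogonal matrix, and that \((c_{ij})\) is the covariance matrix of a centered Gaussian vector \(W\in\R^k\). Then for every Borel function \(F:\R\to[0,\infty)\),
\[
\E[F(\max_i|X_i|)]\le\E[\omega_d(\max_iW_i)F(\max_iW_i)],\qquad\omega_d(x)=\frac{\sqrt{2\pi}\,x^{d-1}}{2^{d/2-1}\Gamma(d/2)}\,\chi_{x>0}.
\]

\((b)\) Without the assumptions in \((a)\), let \(Y\in\R^k\) be any centered Gaussian vector with \(\E[Y_i^2]=1\) and \(\E[Y_iY_j]\le c_{ij}\) for all \(i,j\). Then for all \(m\ge1\) and \(\varepsilon\in(0,1]\),
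\[
\|\max_i|X_i|\|_m\le(1+\varepsilon)L_m+\frac{Cd}{\varepsilon}\sqrt{\log\frac{2d}{\varepsilon}},
\]
where \(C\) is an absolute constant.
\end{theorem}

A circularly symmetric complex Gaussian vector with \(\E[|X_i|^2]=2\) corresponds to \(d=2\) and \(c_{ij}=|\E[X_i\overline{X_j}]|/2\). Taking for \(Y\) the real part of a second such vector shows that the phases of the correlations do not affect the leading order of the maximum either.

Some comments on the proofs may be useful. Usually no choice of signs \(\pm X_j\) makes all correlations nonnegative. For a fixed \(i\), however, the correlations with \(X_i\) can be made nonnegative. After conditioning on \(X_i\), every negative sign that remains acts in the direction allowed by Lemma~\ref{slep}. Theorems~\ref{exact} and~\ref{vector}\((a)\) follow by making a separate choice of signs for each possible maximizer. Conditioning on the maximizer is standard (see Chernozhukov, Chetverikov and Kato~\cite{cck}), and Harper~\cite{harper} combined conditioning with Slepian's inequality to bound suprema from below. The outcome resembles the diamagnetic inequality~\cite{ll}, in which phases are also erased.

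Theorem~\ref{general} uses interpolation. The pairs that violate the Sudakov-Fernique condition are negatively correlated, and only a few variables can have pairwise correlations below a fixed negative number (Rankin~\cite{rankin}). The same fact underlies Talagrand's positivity principle for spin glasses~\cite{talspin}. For \(d\ge2\) this count fails even when \(k=1\), since the unit sphere of \(\R^d\) is infinite. Theorem~\ref{vector}\((b)\) therefore needs two more steps: the vectors \(X_i\) are aligned locally, which handles short distances, and an entropy argument replaces Rankin's bound.

Section~\ref{sect} begins with a corollary and with examples. Subsections~\ref{sub1}--\ref{sub3} prove the theorems, and subsection~\ref{sub4} contains the two lemmas on which Theorems~\ref{general} and~\ref{vector}\((b)\) rest.

\section{Domination via Alignment of Signs}\label{sect}

In terms of covariances, the first condition in (\ref{proj}) is
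\[
2(\Sigma^Y_{ij}-|\Sigma^X_{ij}|)\le\Sigma^Y_{ii}-\Sigma^X_{ii}+\Sigma^Y_{jj}-\Sigma^X_{jj}\qquad(1\le i,j\le k).
\]
When the vector \(W\) of Theorem~\ref{exact} exists, this is the Sudakov-Fernique condition for \(W\) and \(Y\). The classical inequalities can then be applied to \(W\) and transferred to \(X\).

\begin{corollary}
Under the assumptions of Theorem~\ref{exact}, the following hold.

\((i)\) For all \(\tau\in\R\),
\[
\Prob(\max_iW_i>\tau)\le\Prob(\max_iX_i>\tau)\le\Prob(\max_i|X_i|>\tau)\le2\,\Prob(\max_iW_i>\tau).
\]

\((ii)\) Both \(\Var(\max_iX_i)\) and \(\Var(\max_i|X_i|)\) are at most \(2\Var(\max_iW_i)\), and
\[
0\le\E[\max_i|X_i|]-\E[\max_iW_i]\le\sqrt{\Var(\max_iW_i)}.
\]

\((iii)\) If a centered Gaussian vector \(Y\) satisfies (\ref{proj}), then for all \(m\ge1\),
\[
\E[(\max_i|X_i|)^m]\le2\,\E[(\max_iY_i)_+^m],\qquad\E[\max_i|X_i|]\le\E[\max_iY_i]+\max_i\|X_i\|_2.
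\]
\end{corollary}

\begin{proof}
The first inequality in \((i)\) is Lemma~\ref{slep}, and the last is (\ref{dom}) for an indicator function.

Let \(M=\max_iW_i\) and \(\mu=\E[M]\). Taking \(F(x)=(x-\mu)^2\) in (\ref{dom}) bounds \(\Var(\max_i|X_i|)\). By \((i)\),
\[
\E[(\max_iX_i-\mu)^2]\le2\,\E[(M-\mu)_+^2]+\E[(\mu-M)_+^2]\le2\Var(M),
\]
\[
0\le\E[\max_i|X_i|]-\mu\le2\,\E[(M-\mu)_+]=\E[|M-\mu|]\le\sqrt{\Var(M)}.
\]

For the first claim in \((iii)\), take \(F(x)=x_+^m\) in (\ref{dom}) and apply (\ref{vit}) to \(W\) and \(Y\). The second follows from \((ii)\), (\ref{vit}), and the Gaussian Poincar\'e inequality, which gives \(\Var(M)\le\max_i\E[W_i^2]\).
\end{proof}

\begin{remark}
The matrix \(|\Sigma^X|\) is positive semidefinite when \(k\le3\), since in that case erasing signs decreases no principal minor. It is also positive semidefinite when \(\Sigma^X\) is diagonally dominant, when all correlations between distinct entries have the same absolute value, and when they are all nonpositive. In the last case,
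\[
\sum_{i,j}|\Sigma^X_{ij}|y_iy_j\ge\sum_{i,j}\Sigma^X_{ij}|y_i||y_j|\ge0\qquad(y\in\R^k).
\]
On the other hand, if \(k=4\) and \(\Sigma^X_{ij}=\cos(\pi(i-j)/4)\), then \(|\Sigma^X|\) has the eigenvalue \(1-\sqrt2\).

For an example with \(d=2\), let \(X_z=e^{-|z|^2/2}\sum_{n\ge0}a_nz^n/\sqrt{n!}\), where the real and imaginary parts of the \(a_n\) are independent \(N(0,1)\) variables. Here \(c_{zw}=e^{-|z-w|^2/2}\) is the covariance of the real Bargmann-Fock field \(W\). Applying Theorem~\ref{vector}\((a)\) to the finite subsets of a compact set \(D\subset\mathbb{C}\) gives
\[
\Prob(\sup_D|X_z|>\tau)\le\sqrt{2\pi}\;\E\big[\sup_DW_z\cdot\chi_{\sup_DW_z>\tau}\big]\qquad(\tau\ge0).
\]
\end{remark}

\begin{remark}\label{sharp}
When \(k=1\), equality holds in (\ref{lp}), in Theorem~\ref{vector}\((a)\), and in (\ref{dom}) for all \(F\) vanishing on \((-\infty,0]\). This proves the optimality stated in Theorem~\ref{exact}. The case \(X_2=-X_1\) shows that the factor \(2\) is also needed for the tail of \(\max_iX_i\).

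Next, let \(X,Y\in\R^3\) have unit variances, with all correlations equal to \(1/2\) for \(X\) and to \(-1/2\) for \(Y\). Then \(|\Sigma^X|=|\Sigma^Y|\). For a polytope \(P\subset\R^3\) and \(g\eqd N(0,I_3)\), one has \(\E[\max_{x\in P}\langle x,g\rangle]=V_1(P)/\sqrt{2\pi}\). Here \(V_1(P)\) is the sum over the edges of the length times the angle between the adjacent outer normals, divided by \(2\pi\); for a polygon it is half the perimeter~\cite{schneider}.

The polytope associated with \(\max_i|Y_i|\) is a regular hexagon of side \(1\). The one associated with \(\max_i|X_i|\) is an octahedron with six edges of length \(1\) and six of length \(\sqrt3\). Its facets have outer normals \(n_a\), \(a\in\{\pm1\}^3\), with \(\langle n_a,n_b\rangle=a^T(\Sigma^X)^{-1}b\). Hence
\[
\sqrt{2\pi}\,\E[\max_i|Y_i|]=3,\qquad\sqrt{2\pi}\,\E[\max_i|X_i|]=\frac3\pi\Big(\arccos\frac1{\sqrt{33}}+\sqrt3\arccos\frac5{11}\Big)=3.150\ldots,
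\]
so (\ref{dia}) becomes false once the absolute value in its hypothesis is moved inside.

Finally, consider \((X_i+G_{il})\) and \((Y_i+G_{il})\), where \(i\le3\), \(l\le n\), and the \(G_{il}\) are \(N(0,1)\) variables independent of each other and of \(X,Y\). These vectors again have the same absolute covariances. Since \(\max_l|X_i+G_{il}|-|X_i|-\sqrt{2\log n}\to0\) in \(L^1\), and likewise for \(Y\), the gap between the expected maxima persists as \(n\to\infty\). Thus the error in Theorem~\ref{general} cannot be \(o(\sigma)\) as \(L_1/\sigma\to\infty\), even with \(\E[\max_i|Y_i|]\) in place of \(L_1\).
\end{remark}

\subsection{Proof of Theorems~\ref{exact} and~\ref{vector}(a)}\label{sub1}

In both results, \(X_1,\dots,X_k\in\R^d\) are jointly Gaussian and centered, with
\[
\E[X_iX_j^T]=K_{ij}O_{ij},\qquad K_{ij}\ge0,\quad K_{ii}>0,\quad O_{ij}\text{ orthogonal},\quad O_{ii}=I_d,
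\]
and \(W\eqd N(0,K)\). In Theorem~\ref{exact}, \(d=1\), \(K=|\Sigma^X|\) and \(O_{ij}=\pm1\). The main step is to show that for all \(i\), all \(x>0\) and all real \(t_j\),
\begin{equation}\label{cond}
\Prob\big(|X_j|\le t_j\text{ for all }j\ne i\;\big|\;|X_i|=x\big)\le\Prob\big(W_j\le t_j\text{ for all }j\ne i\;\big|\;W_i=x\big).
\end{equation}

Fix \(i\), and for \(j\ne i\) let
\[
\beta_j=K_{ij}/K_{ii},\qquad R_j=X_j-\beta_jO_{ji}X_i,\qquad\widetilde W_j=W_j-\beta_jW_i.
\]
Then \((R_j)\) is independent of \(X_i\), and \((\widetilde W_j)\) is independent of \(W_i\). Fix a unit vector \(e\in\R^d\), and put
\[
e_j=O_{ji}e,\qquad U_j=\langle e_j,R_j\rangle=\langle e_j,X_j\rangle-\beta_j\langle e,X_i\rangle.
\]
The \(e_j\) are unit vectors and \(K_{jl}\ge0\), so
\[
\E[U_jU_l]=K_{jl}\langle e_j,O_{jl}e_l\rangle-\beta_j\beta_lK_{ii}\le K_{jl}-\beta_j\beta_lK_{ii}=\E[\widetilde W_j\widetilde W_l],
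\]
with equality when \(j=l\). Given \(X_i=xe\), one has \(X_j=R_j+\beta_jxe_j\), and therefore \(|X_j|\ge U_j+\beta_jx\). Lemma~\ref{slep} now gives
\begin{align*}
\Prob\big(|X_j|\le t_j\text{ for all }j\ne i\;\big|\;X_i=xe\big)&\le\Prob(U_j\le t_j-\beta_jx\text{ for all }j\ne i)\\
&\le\Prob(\widetilde W_j\le t_j-\beta_jx\text{ for all }j\ne i).
\end{align*}
The last probability is the right-hand side of (\ref{cond}). It does not depend on \(e\), so averaging over \(e\) proves (\ref{cond}).

Consider now the maxima. Since \(\E[|X_i-O_{ij}X_j|^2]=d\cdot\E[(W_i-W_j)^2]\), if \(W_i=W_j\) almost surely, then \(|X_i|=|X_j|\) almost surely. After deleting such repetitions, the maximizer of \(W\) is almost surely unique. For \(x>0\), the density of \(|X_i|\) at \(x\) is \(\omega_d(x/\sqrt{K_{ii}})\) times the density of \(W_i\) at \(x\). Using (\ref{cond}) with \(t_j=x\),
\begin{align*}
\E[F(\max_j|X_j|)]&\le\sum_i\E\big[F(|X_i|)\chi_{|X_i|=\max_j|X_j|}\big]\\
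&\le\sum_i\E\big[\omega_d(W_i/\sqrt{K_{ii}})F(W_i)\chi_{W_i=\max_jW_j}\big].
\end{align*}
When all \(K_{ii}=1\), this is Theorem~\ref{vector}\((a)\). When \(d=1\), it gives (\ref{dom}) because \(\omega_1\le2\).

It remains to prove (\ref{lp}), which is an equality if \(m=p\). Suppose \(m<p\), return to the original index set, and let \(S_X=\sum_j|X_j|^p\) and \(S_W=\sum_j(W_j)_+^p\). Fix \(\lambda>0\) and average (\ref{cond}) over independent random thresholds with \(\Prob(t_j\ge y)=e^{-\lambda y_+^p}\). After multiplication by \(e^{-\lambda x^p}\), this yields
\[
\E\big[e^{-\lambda S_X}\,\big|\,|X_i|=x\big]\le\E\big[e^{-\lambda S_W}\,\big|\,W_i=x\big].
\]
Multiply by \(x^p\), integrate against the density of \(|X_i|\), and sum over \(i\) to obtain
\[
\E[S_Xe^{-\lambda S_X}]\le2\,\E[S_We^{-\lambda S_W}].
\]
Then (\ref{lp}) follows from the identity \(\int_0^\infty Se^{-\lambda S}\lambda^{-m/p}\,d\lambda=\Gamma(1-m/p)S^{m/p}\), valid for \(S\ge0\). \qed

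\subsection{Proof of Theorem~\ref{general}}\label{sub2}

For centered Gaussian vectors \((\xi_s)_{s\in T}\) and \((\zeta_s)_{s\in T}\), call a pair of indices \(s,t\) \emph{reversed} if
\[
\E[(\xi_s-\xi_t)^2]>\E[(\zeta_s-\zeta_t)^2].
\]
Lemma~\ref{interp} below compares the two maxima in terms of the largest number of pairwise reversed indices, so the task is to bound that number.

Fix an integer \(N\ge2\), and let \(\gamma=\sqrt{(N-1)/(N+1)}\). For \(s=(i,\pm)\in T=\{1,\dots,k\}\times\{+,-\}\), put
\[
X_s=\pm X_i,\qquad\xi_s=\gamma X_s,\qquad\zeta_s=Y_i.
\]
If \(s,t\) is reversed, then (\ref{proj}) gives \(\gamma^2\E[(X_s-X_t)^2]>\min_\pm\E[(X_s\pm X_t)^2]\). Because \(\gamma<1\), the minimum must be attained at the plus sign. Expanding the squares and using \((1-\gamma^2)/(1+\gamma^2)=1/N\) leads to
\[
\E[X_sX_t]<-\frac{\E[X_s^2]+\E[X_t^2]}{2N}.
\]
If \(S\subset T\) consisted of \(N+1\) pairwise reversed indices, then
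\[
\E\Big[\Big(\sum_{s\in S}X_s\Big)^2\Big]<\sum_{s\in S}\E[X_s^2]-\frac1{2N}\cdot2N\sum_{s\in S}\E[X_s^2]=0,
\]
which is impossible. Since \(\E[\xi_s^2]\le\E[\zeta_s^2]\le\sigma^2\), Lemma~\ref{interp} applies and gives
\[
\gamma\,\|\max_i|X_i|\|_m\le L_m+3\sigma\sqrt{\log N}.
\]
Choose \(N=1+\lceil L_m/\sigma\rceil\), so that \(2\le N\le2+L_m/\sigma\). The bounds \(1/\gamma\le1+1/(N-1)\) and \(1/\gamma\le\sqrt3\) yield
\[
\|\max_i|X_i|\|_m\le L_m+\sigma+3\sqrt3\,\sigma\sqrt{\log N}\le L_m+7\sigma\sqrt{\log N},
\]
which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{vector}(b)}\label{sub3}

In this subsection, \(C\) denotes absolute constants whose value may change from line to line. Write \(X_i=B_i^Tg\), where \(g\eqd N(0,I_n)\) and \(B_i\in\R^{n\times d}\) has orthonormal columns. Let \(E_i\) be the range of \(B_i\), and \(P_i\) the orthogonal projection onto \(E_i\). Then
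\begin{equation}\label{geom}
|X_i|=|P_ig|,\qquad c_{ij}=c_{ji}=\min\{|P_jx|:x\in E_i,\ |x|=1\}.
\end{equation}
With \(\rho(i,j)=\|Y_i-Y_j\|_2\), the hypothesis on \(Y\) becomes
\begin{equation}\label{hyp}
2(1-c_{ij})\le\rho(i,j)^2.
\end{equation}
By (\ref{geom}), the operators \((I-P_i)P_j\) and \(P_i(I-P_j)=((I-P_j)P_i)^T\) both have norm \(\sqrt{1-c_{ij}^2}\). For a unit vector \(u\), the two terms of \(P_iu-P_ju=P_i(I-P_j)u-(I-P_i)P_ju\) are orthogonal. Therefore
\begin{equation}\label{lip}
|P_iu-P_ju|^2\le(1-c_{ij}^2)\big(|(I-P_j)u|^2+|P_ju|^2\big)=1-c_{ij}^2\le\rho(i,j)^2.
\end{equation}
Fix \(\eta\in(0,1/2]\), and set \(\delta=\sqrt{2\eta}\) and \(r=\eta^2\).

\subsection*{Part I}

This part constructs two scalar processes. Choose a maximal set \(\mathcal N\subset\{1,\dots,k\}\) whose points are at mutual \(\rho\)-distance greater than \(\delta\). For each \(i\), pick \(q(i)\in\mathcal N\) with \(\rho(i,q(i))\le\delta\). By (\ref{hyp}),
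\begin{equation}\label{near}
c_{i,q(i)}\ge1-\eta.
\end{equation}
For \(q\in\mathcal N\), let \(\mathcal U_q\) be a \(\delta\)-net of the unit sphere of \(E_q\) with at most \((3/\delta)^d\) points. Let
\[
T=\{(i,u):1\le i\le k,\ u\in\mathcal U_{q(i)}\},
\]
and call \(\ell(s)=(q(i),u)\) the \emph{label} of \(s=(i,u)\). Take \(N(0,1)\) variables \(G_\ell\), one for each label, independent of each other and of \(Y\). Define
\[
x_s=\frac{P_iu}{|P_iu|},\qquad\xi_s=(1-\eta)\langle x_s,g\rangle,\qquad\zeta_s=Y_i+rG_{\ell(s)}.
\]
Here \(1-\eta\le|P_iu|\le1\) by (\ref{geom}) and (\ref{near}). Also \(\E[\xi_s^2]\le\E[\zeta_s^2]\le2\).

Fix \(i\) and \(g\), and write \(q=q(i)\). Since \(\mathcal U_q\) is a \(\delta\)-net, some \(u\in\mathcal U_q\) satisfies
\[
\langle P_iu,g\rangle=\langle u,P_qP_ig\rangle\ge(1-\eta)|P_qP_ig|\ge(1-\eta)^2|P_ig|.
\]
Consequently,
\begin{equation}\label{lower}
\max_{s\in T}\xi_s\ge(1-\eta)^3\max_i|X_i|.
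\end{equation}

\subsection*{Part II}

This part bounds the number of pairwise reversed indices. Suppose first that \(s=(i,u)\) and \(t=(j,u)\) have the same label. For nonzero vectors \(a,b\),
\[
|a-b|^2=(|a|-|b|)^2+|a||b|\cdot\Big|\frac a{|a|}-\frac b{|b|}\Big|^2.
\]
With \(a=P_iu\) and \(b=P_ju\), this identity and (\ref{lip}) give \((1-\eta)|x_s-x_t|\le\rho(i,j)\). So the pair \(s,t\) is not reversed.

A reversed pair \(s=(i,u)\), \(t=(j,u')\) therefore has distinct labels, and by (\ref{hyp}) it satisfies
\[
(1-\eta)^2|x_s-x_t|^2>\rho(i,j)^2+2r^2\ge2(1-c_{ij})+2r^2.
\]
In particular,
\[
|x_s-x_t|\ge r,\qquad1-c_{ij}\le(1-\eta)(1-\langle x_s,x_t\rangle).
\]
For \(s=(i,u)\), let the columns of \(A_s\in\R^{n\times d}\) be an orthonormal basis of \(E_i\) that starts with \(x_s\). Then \(s_{\min}(A_s^TA_t)=c_{ij}\). By Lemma~\ref{frames}, the largest size \(N\) of a set of pairwise reversed indices satisfies
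\begin{equation}\label{count}
\log N\le\frac{12d^2}{\eta^2}\log\Big(1+\frac d{\eta^4}\Big)\le\frac{48d^2}{\eta^2}\log\frac{2d}\eta.
\end{equation}

\subsection*{Part III}

It remains to bound the contribution of the variables \(G_\ell\). Sudakov's minoration (theorem 3.18 in~\cite{lt}), applied to the \(\delta\)-separated set \(\mathcal N\), gives \(\delta\sqrt{\log|\mathcal N|}\le C\,\E[\max_iY_i]\le CL_m\). Hence the number \(Q\) of labels satisfies
\[
\sqrt{\log Q}\le\sqrt{\log|\mathcal N|}+\sqrt{d\log(3/\delta)}\le C(L_m+\sqrt d)/\delta.
\]
Moreover, \(\|\max_\ell|G_\ell|\|_m\le C(\sqrt{\log Q}+\sqrt m)\) and \(\sqrt m\le C\|(Y_1)_+\|_m\le CL_m\). Since \(r\le r/\delta\le\eta\), the triangle inequality gives
\[
\|(\max_s\zeta_s)_+\|_m\le L_m+C\eta(L_m+\sqrt d).
\]
Combine this with (\ref{lower}), (\ref{count}) and Lemma~\ref{interp}, and use \((1-\eta)^{-3}\le1+14\eta\). The result is
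\[
\|\max_i|X_i|\|_m\le(1+C_1\eta)L_m+\frac{C_1d}\eta\sqrt{\log\frac{2d}\eta}
\]
for an absolute constant \(C_1\ge2\). Taking \(\eta=\varepsilon/C_1\) completes the proof. \qed

\subsection{Auxiliary Lemmas}\label{sub4}

The first lemma is the interpolation estimate used in the last two subsections. Its proof combines the rotation argument of Maurey and Pisier~\cite{pisier} with the Cameron-Martin formula. The second lemma replaces Rankin's bound when signs become orthogonal matrices. Its proof trades entropy for a small covariance, an idea taken from the measure decompositions of Eldan~\cite{eldan}.

\begin{lemma}\label{interp}
Let \(T\) be finite, and let \((\xi_s)_{s\in T},(\zeta_s)_{s\in T}\) be centered Gaussian vectors with \(\E[\xi_s^2]\le\E[\zeta_s^2]\le\sigma^2\) for all \(s\). If every set of pairwise reversed indices has at most \(N\) elements, then for all \(m\ge1\),
\[
\|(\max_s\xi_s)_+\|_m\le\|(\max_s\zeta_s)_+\|_m+3\sigma\sqrt{\log N}.
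\]
\end{lemma}

\begin{proof}
By continuity in \(m\), assume \(m>1\). Write \(\xi_s=\langle a_s,g\rangle\) and \(\zeta_s=\langle b_s,g\rangle\), where \(g\) is a standard Gaussian vector and \(\langle a_s,b_t\rangle=0\) for all \(s,t\). After deleting repetitions, the pairs \((a_s,b_s)\) are distinct. For \(\theta\in[0,\pi/2]\), let
\[
z_s=a_s\sin\theta+b_s\cos\theta,\qquad v_s=a_s\cos\theta-b_s\sin\theta,\qquad M_\theta=\max_s\langle z_s,g\rangle.
\]
Then \(|v_s|\le\sigma\), and
\begin{align}
\langle z_s,v_s\rangle&=\sin\theta\cos\theta\,(|a_s|^2-|b_s|^2)\le0,\label{diag}\\
\langle z_s-z_t,v_s-v_t\rangle&=\sin\theta\cos\theta\,(|a_s-a_t|^2-|b_s-b_t|^2).\label{off}
\end{align}
Fix \(\theta\in(0,\pi/2)\). The \(z_s\) are distinct, so the open sets
\[
\Omega_s=\{y:\langle z_s-z_t,y\rangle>0\text{ for all }t\ne s\}
\]
partition the space up to a null set. When \(g\in\Omega_s\), the derivative of \(M_\theta\) in \(\theta\) exists and equals \(M'_\theta=\langle v_s,g\rangle\).

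Let \(\lambda>0\). Suppose \(g+\lambda v_s\in\Omega_s\) and \(g+\lambda v_t\in\Omega_t\) with \(s\ne t\). Adding the two corresponding inequalities gives \(\langle z_s-z_t,v_s-v_t\rangle>0\), so the pair \(s,t\) is reversed by (\ref{off}). Thus, for every \(g\), at most \(N\) indices \(s\) satisfy \(g+\lambda v_s\in\Omega_s\).

Let \(F\ge0\) be nondecreasing and of polynomial growth. Shifting \(g\) by \(\lambda v_s\) in the term indexed by \(s\) gives
\begin{align*}
\E\big[F(M_\theta)e^{\lambda M'_\theta-\lambda^2\sigma^2/2}\big]
&\le\sum_s\E\big[F(\langle z_s,g\rangle)\,\chi_{g\in\Omega_s}\,e^{\lambda\langle v_s,g\rangle-\lambda^2|v_s|^2/2}\big]\\
&=\sum_s\E\big[F(\langle z_s,g+\lambda v_s\rangle)\,\chi_{g+\lambda v_s\in\Omega_s}\big]\le N\,\E[F(M_\theta)].
\end{align*}
The last step uses \(\langle z_s,g+\lambda v_s\rangle\le M_\theta\), which follows from (\ref{diag}). Apply Jensen's inequality to the probability measure with density proportional to \(F(M_\theta)\), and optimize over \(\lambda\). This yields
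\begin{equation}\label{drift}
\E[F(M_\theta)M'_\theta]\le h\,\E[F(M_\theta)],\qquad h=\sigma\sqrt{2\log N},
\end{equation}
an inequality that is trivial if \(\E[F(M_\theta)]=0\).

Now let \(\psi(\theta)=\E[(M_\theta+h(\pi/2-\theta))_+^m]\). The integrand is Lipschitz in \(\theta\), with a constant bounded by a polynomial in \(|g|\). So \(\psi\) is continuous on \([0,\pi/2]\), and on \((0,\pi/2)\) it can be differentiated under the expectation:
\[
\psi'(\theta)=m\,\E\big[(M_\theta+h(\pi/2-\theta))_+^{m-1}(M'_\theta-h)\big].
\]
This is nonpositive by (\ref{drift}). Hence \(\psi(\pi/2)\le\psi(0)\), that is,
\[
\|(\max_s\xi_s)_+\|_m\le\|(\max_s\zeta_s+\pi h/2)_+\|_m.
\]
The claim follows because \(\pi h/2\le3\sigma\sqrt{\log N}\).
\end{proof}

\begin{lemma}\label{frames}
Let \(\eta,r\in(0,1]\). Suppose \(A_1,\dots,A_N\in\R^{n\times d}\) have orthonormal columns, and let \(x_s\) be the first column of \(A_s\). If for all \(s\ne t\),
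\[
|x_s-x_t|\ge r,\qquad1-s_{\min}(A_s^TA_t)\le(1-\eta)(1-\langle x_s,x_t\rangle),
\]
then \(\log N\le12d^2\eta^{-2}\log(1+d/r^2)\).
\end{lemma}

\begin{proof}
Equip \(\R^{n\times d}\) with the Frobenius inner product and norm. For a probability vector \(\mu\) on \(\{1,\dots,N\}\), let \(\bar A=\sum_s\mu_sA_s\) and \(D_s=A_s-\bar A\), and put
\[
V(\mu)=\sum_s\mu_s\|D_s\|_F^2=d-\|\bar A\|_F^2,\qquad\kappa(\mu)=\max_{\|B\|_F=1}\sum_s\mu_s\langle D_s,B\rangle^2.
\]
These are the trace and the largest eigenvalue of the covariance of \(A_s\) under \(\mu\).

\((a)\) We first show that for every \(\mu\),
\begin{equation}\label{top}
\kappa(\mu)\ge\frac{\eta^2}{2d^2}V(\mu).
\end{equation}
Let \(1-v\in[0,1]\) be the least eigenvalue of \(\bar A^T\bar A\), with unit eigenvector \(w\). Then \(V(\mu)\le dv\). Let \(s,t\) be independent with law \(\mu\). The mean \(\E[\langle x_s,x_t\rangle]\) is the first diagonal entry of \(\bar A^T\bar A\), so it is at least \(1-v\). The second hypothesis holds trivially when \(s=t\), and hence
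\begin{equation}\label{first}
\E[|A_s^TA_tw|]\ge\E[s_{\min}(A_s^TA_t)]\ge1-v+\eta v.
\end{equation}
On the other hand,
\[
A_s^TA_tw=(1-v)w+\bar A^TD_tw+D_s^TA_tw.
\]
The second term has mean zero, and the third has mean zero given \(t\), so the three terms are orthogonal in \(L^2\). Each coordinate of the second term has the form \(\langle D_t,B\rangle\) with \(B\) deterministic and \(\|B\|_F\le1\). Each coordinate of the third has the form \(\langle D_s,B\rangle\) with \(B\) depending only on \(t\) and \(\|B\|_F=1\). Therefore
\[
\E[|A_s^TA_tw|^2]\le(1-v)^2+2d\kappa(\mu).
\]
Comparison with (\ref{first}) gives \(2d\kappa(\mu)\ge\eta v(2-2v+\eta v)\ge\eta^2v\), which proves (\ref{top}).

\((b)\) Let \(\Lambda=6d^2/\eta^2\) and \(H(\mu)=-\sum_s\mu_s\log\mu_s\). Choose \(\mu\) to maximize the continuous function
\[
J(\mu)=H(\mu)-\Lambda\log(V(\mu)+r^2),
\]
and write \(V=V(\mu)\), \(\kappa=\kappa(\mu)\). Take \(B\) attaining the maximum that defines \(\kappa\). For small \(y>0\), the weights \(\mu^\pm_s=\mu_s(1\pm y\langle D_s,B\rangle)\) form probability vectors. The corresponding means are \(\bar A\pm yZ\), where \(Z=\sum_s\mu_s\langle D_s,B\rangle D_s\) satisfies \(\|Z\|_F\ge\langle Z,B\rangle=\kappa\). Thus
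\[
\frac{V(\mu^+)+V(\mu^-)}2\le V-y^2\kappa^2,\qquad\frac{H(\mu^+)+H(\mu^-)}2=H(\mu)-\frac{y^2\kappa}2+O(y^4).
\]
By the maximality of \(\mu\) and the concavity of the logarithm,
\[
0\ge\frac{J(\mu^+)+J(\mu^-)}2-J(\mu)\ge y^2\Big(\frac{\Lambda\kappa^2}{V+r^2}-\frac\kappa2\Big)+O(y^4).
\]
It follows that \(2\Lambda\kappa\le V+r^2\), which also holds if \(\kappa=0\). Since \(2\Lambda\kappa\ge6V\) by (\ref{top}), we get \(V\le r^2/5\).

The separation of the \(x_s\) gives
\[
V=\frac12\sum_{s,t}\mu_s\mu_t\|A_s-A_t\|_F^2\ge\frac{r^2}2\Big(1-\sum_s\mu_s^2\Big)\ge\frac{r^2}2(1-\max_s\mu_s).
\]
So \(\mu\) has an atom of mass at least \(3/5\), and \(H(\mu)\le\log2+\frac25\log N\). Comparing \(\mu\) with the uniform distribution,
\[
\log N-\Lambda\log(d+r^2)\le J(\mu)\le\log2+\frac25\log N-\Lambda\log r^2.
\]
Hence \(\frac35\log N\le7d^2\eta^{-2}\log(1+d/r^2)\), and the lemma follows.
\end{proof}

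\begin{thebibliography}{99}

\bibitem{cck} V. Chernozhukov, D. Chetverikov, K. Kato, \emph{Comparison and anti-concentration bounds for maxima of Gaussian random vectors}, Probab. Theory Related Fields 162 (2015), 47--70.

\bibitem{diaconu} S. Diaconu, \emph{Moment inequalities for suprema of Gaussian random processes}, arXiv:2504.12478 (2025).

\bibitem{eldan} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields 176 (2020), 737--755.

\bibitem{gs} O. Gu\'edon, F. Souli, \emph{An extension of a theorem of Chevet}, arXiv:2607.09311 (2026).

\bibitem{harper} A. J. Harper, \emph{Bounds on the suprema of Gaussian processes, and omega results for the sum of a random multiplicative function}, Ann. Appl. Probab. 23 (2013), 584--616.

\bibitem{lt} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

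\bibitem{ll} E. H. Lieb, M. Loss, \emph{Analysis}, second edition, American Mathematical Society, 2001.

\bibitem{mourtada} J. Mourtada, \emph{Quantitative characterization of Gaussian small ball probabilities}, arXiv:2611.17071 (2026).

\bibitem{pisier} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{rankin} R. A. Rankin, \emph{The closest packing of spherical caps in \(n\) dimensions}, Proc. Glasgow Math. Assoc. 2 (1955), 139--144.

\bibitem{royen} T. Royen, \emph{A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions}, Far East J. Theor. Stat. 48 (2014), 139--145.

\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn-Minkowski Theory}, second edition, Cambridge University Press, 2014.

\bibitem{sidak} Z. \v{S}id\'ak, \emph{On multivariate normal probabilities of rectangles: their dependence on correlations}, Ann. Math. Statist. 39 (1968), 1425--1434.

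\bibitem{slepian} D. Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System Tech. J. 41 (1962), 463--501.

\bibitem{talspin} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, volume II, Springer, 2011.

\bibitem{tal} M. Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}, second edition, Springer, 2021.

\bibitem{vitale} R. A. Vitale, \emph{Some comparisons for Gaussian processes}, Proc. Amer. Math. Soc. 128 (2000), 3043--3046.

\end{thebibliography}

\end{document}
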